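# A Short Proof of the Sustainability Conditions for Social Norms in Peer-to-Peer Multimedia Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Peer-to-Peer (P2P) network can deter free-riding by temporarily excluding peers that fail to upload. Zhang and van der Schaar determined when a threshold protocol of this kind is an equilibrium, using the one-shot deviation principle and a recursion for the peers' long-term utilities. In this paper, we prove their characterization without either tool. The setting is their basic model, with one service threshold, a reputation that drops to zero after any violation, truthful reports, and service errors that a server learns of only at the end of a period. We join each period in which a peer is entitled to service to the exclusion that this period triggers. The resulting blocks are disjoint, so no strategy can outperform the better of two rates of utility per unit of discounted time, namely those of complying and of never uploading. Comparing the two rates gives a single inequality for sustainability, from which the thresholds on the design parameters, the cost to benefit ratio and the discount factor follow. We also show that the original lower bound on the service threshold, though necessary, is not sufficient on its own, and we give the exact bound.**

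*Keywords*—Peer-to-Peer networks, Social norms, Reputation schemes, Repeated games, Renewal arguments.

## I. INTRODUCTION

Multimedia sharing over P2P networks depends on uploads whose cost falls on one peer and whose benefit goes to another. In a large network, two peers seldom meet twice, so the incentive to upload has to come from the community. Social norms [2][3] supply it by giving every peer a public reputation and making service depend on that reputation. The designer of such a protocol must first know whether self-interested peers will follow it.

Zhang and van der Schaar [1] answered this question for threshold protocols with service errors and multiple connections. Their main result [1, Proposition 1] states that a protocol is sustainable if and only if its service threshold is high enough and its number of connections is low enough. From it they derive the network conditions under which a sustainable protocol exists [1, Proposition 2].

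Two lines of earlier work bear on the proof of this result. The first is recursive. In [1], an imported one-shot deviation principle reduces sustainability to one constraint per reputation. The long-term utilities are then shown to be monotone in the reputation and constant above the threshold, their recursion is solved, and the solution is substituted into the constraints. A version of the principle for social norms is obtained in [4] from the unimprovability property of Markov decision processes. The same route is taken for crowdsourcing in [5] and, recently, for decentralized infrastructure in [6]. Its prototype is the analysis of punishment phases of fixed length under noisy monitoring by Green and Porter [7] and Porter [8]. Merging all high reputations into one state shortens the calculation, but the deviation principle is still needed to pass from single deviations to arbitrary strategies.

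The second line ranks decisions by the ratio of expected discounted reward to expected discounted time. This is the discounted form of the renewal-reward idea, and it underlies the Gittins index [9] and its restart formulation [10]. We borrow this idea and claim no novelty for it. Our contribution is to observe that it settles the problem of [1] directly, and we know of no earlier proof of that result along these lines. The proof has the following features.

- *One counting argument.* It rests on the fact that certain intervals of time are disjoint. It uses no deviation principle, no recursion, and no result from the literature.
- *All deviations at once.* History-dependent and randomized deviations are covered by the same inequality as stationary ones, and the best attainable utility is found exactly.
- *Exact thresholds.* The bounds on the service threshold and on the number of connections turn out to be two forms of one inequality. This reveals a missing factor in [1, eq. (16)], which leaves the joint statement of [1, Proposition 1] valid.

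We treat the basic protocol, to which Propositions 1 and 2 of [1] refer. The variants in [1] with milder punishments, several thresholds, or altruistic and malicious peers are not considered.

The rest of the paper proceeds as follows. Section II sets out the model. Section III states the sustainability conditions, Section IV gives a numerical example, and Section V concludes. Appendix A contains all proofs.

## II. SYSTEM MODEL

*A. The network and the stage game*

We use the model of [1, Section II]. A continuum of peers is randomly matched in periods $t=0,1,2,\dots$. In each transaction, a server accepts or refuses a client's request for a chunk. Accepting costs the server $c>0$. The upload fails with probability $\varepsilon\in(0,1)$, and otherwise gives the client a benefit $r>c$. Each peer has $b>0$ connections, used at rate $\lambda>0$, and discounts the future by $\delta\in[0,1)$.

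*B. Social norms*

Each peer has a reputation $\theta\in\{0,\dots,L\}$. A protocol $\kappa$ fixes $b$ and a service threshold $h\in\{1,\dots,L\}$, written $h_o$ in [1]. A peer is *active* if $\theta\ge h$ and *inactive* otherwise. The social strategy prescribes an upload exactly when both server and client are active.

Clients report truthfully. At the end of period $t$, a peer is *flagged* ($x_t=1$) if any of its transactions as a server had an outcome contrary to the social strategy, and $x_t=0$ otherwise. Its reputation becomes

$$\theta_{t+1}=\begin{cases}\min\{L,\theta_t+1\}, & x_t=0,\\ 0, & x_t=1.\end{cases}\tag{1}$$

*C. Utilities*

Consider one peer while all others comply, and define

$$R=\lambda b(1-\varepsilon)r,\qquad C=\lambda bc,\qquad \alpha=1-(1-\varepsilon)^{\lambda b}.\tag{2}$$

The peer faces the following rules in each period.

1. If it is inactive, it receives no benefit. If it also refuses every request, it pays nothing and is not flagged.¹
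2. If it is active, its expected download benefit is $R$, whatever it does as a server.
3. If it is active and complies, it pays $C$ and is flagged with probability $\alpha$. Serving inactive clients as well cannot lower the cost or this probability.
4. If it is active and refuses some active client, it is flagged with certainty. In particular, refusing every request costs nothing and leads to a flag.

As in the incentive calculation of [1, Section III.A], the peer does not observe its upload errors before the period ends. The probabilities above therefore hold conditionally on the past and on the peer's decisions in the current period. Following [1], we also use (2) when $\lambda b$ is not an integer.

Let $u_t$ equal $R$ in an active period and $0$ in an inactive one, minus the upload cost paid in period $t$. The peer's overall utility is $\mathbb E\sum_{t\ge0}\delta^tu_t$.

¹ The transition of a compliant inactive peer is printed with probability $\alpha$ in [1, eq. (5)]. The text and the proofs of [1] use probability $1$, as we do.

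## III. SUSTAINABILITY OF SOCIAL-NORM BASED PROTOCOLS

*A. Defining sustainability*

*Definition 1 (Social norm equilibrium).* A protocol is a *social norm equilibrium*, or is *sustainable*, if from every initial reputation no strategy gives a peer a higher overall utility than compliance when all other peers comply.

We allow history-dependent and randomized strategies, whereas [1, Definition 2] considers strategies that depend only on the reputations of server and client. The two definitions agree, because the following lemma shows that a best strategy always exists in the smaller class.

Let

$$D_h=\delta+\delta^2+\dots+\delta^h,\qquad T(\theta)=\frac{\delta^{\max\{h-\theta,0\}}}{1-\delta},\tag{3}$$

with the convention $\delta^0=1$. Here $D_h$ is the discounted length of one exclusion, and $T(\theta)$ is the discounted time remaining from the first period in which a $\theta$-peer can be active. Define the two rates

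$$\rho_1=\frac{R-C}{1+\alpha D_h},\qquad \rho_0=\frac{R}{1+D_h}.\tag{4}$$

**Lemma 1.** From reputation $\theta$, compliance yields the overall utility $\rho_1T(\theta)$, never uploading yields $\rho_0T(\theta)$, and no strategy yields more than $\max\{\rho_0,\rho_1\}\,T(\theta)$.

*Proof*: See Appendix A. ■

Lemma 1 treats time as a budget. A compliant active period earns $R-C$ and uses up $1+\alpha D_h$ units of discounted time on average, once the risk of exclusion is counted. A free-riding period earns $R$ and uses up $1+D_h$ units. The peer does best by spending its whole budget at the higher rate.

*B. Characterizing the social norm equilibrium*

**Proposition 1.** In the model of Section II, a protocol is a social norm equilibrium if and only if

$$\frac cr\le(1-\varepsilon)^{\lambda b+1}\,\frac{D_h}{1+D_h}.\tag{5}$$

In particular, no protocol is sustainable when $\delta=0$. For $0<\delta<1$, each of the following statements is equivalent to (5).

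(a) The number of connections satisfies

$$b\le B\triangleq\frac1\lambda\left(\frac{\ln\big[c(1+D_h)/(rD_h)\big]}{\ln(1-\varepsilon)}-1\right).\tag{6}$$

(b) The quantity $G\triangleq(1-\alpha)(1-\varepsilon)r-c$ satisfies $\delta G>(1-\delta)c$, and

$$h\ge H\triangleq\ln\left[1-\frac{(1-\delta)c}{\delta G}\right]\Big/\ln\delta.\tag{7}$$

(c) Both conditions of [1, Proposition 1] hold. That is, the number

$$H_o\triangleq\ln\left[1-\frac{(1-\delta)c}{(1-\alpha)[(1-\varepsilon)r-c]-\delta\alpha c}\right]\Big/\ln\delta\tag{8}$$

is defined and $h\ge H_o$, and $b$ is at most the unique real solution $B'$ of

$$\delta(1-\alpha')(1-\delta^h)[(1-\varepsilon)r-c]=c\,[1-\delta(1-\alpha')-\alpha'\delta^{h+1}],\qquad \alpha'=1-(1-\varepsilon)^{\lambda B'}.\tag{9}$$

*Proof*: See Appendix A. ■

Equation (9) is [1, eq. (17)] with its denominator cleared. Ties count as sustainable, in line with the weak inequalities in [1, eqs. (11) and (47)].

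Condition (5) separates the two design choices. Each additional connection multiplies the tolerable cost to benefit ratio by $(1-\varepsilon)^\lambda$, while a longer exclusion raises that ratio through $D_h$.

The bounds (7) and (8) differ by a factor $\delta$ on the first term of the denominator, which is lost in [1] between eqs. (47) and (48). The proof shows that $H_o<H$ for every sustainable protocol. Thus $h\ge H_o$ is necessary, and the condition on $b$ is what makes (c) sufficient.

*C. Existence of sustainable protocols*

We next fix $L$ and let the designer choose $h\in\{1,\dots,L\}$ and an integer $b\ge1$.

**Proposition 2.** (a) In the model of Section II, a sustainable protocol exists if and only if

$$\frac cr\le T_c\triangleq(1-\varepsilon)^{\lambda+1}\frac{D_L}{1+D_L}.\tag{10}$$

(b) If $c/r<(1-\varepsilon)^{\lambda+1}L/(L+1)$, then (10) holds with equality at a unique discount factor $T_\delta\in(0,1)$, and a sustainable protocol exists if and only if $\delta\ge T_\delta$. Otherwise, none exists for any $\delta\in[0,1)$.

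*Proof*: See Appendix A. ■

For $\lambda=1$, the thresholds $T_c$ and $T_\delta$ are those of [1, eqs. (18) and (19)]. The derivation there sets $\alpha=\varepsilon$ at $b=1$, which presupposes $\lambda=1$. Proposition 2 covers every $\lambda>0$ and also determines when $T_\delta$ exists.

## IV. ILLUSTRATIVE EXAMPLE

Let $r=3$, $c=1$, $\varepsilon=0.1$, $\delta=0.5$ and $\lambda=b=1$, so that $R=2.7$, $C=1$ and $\alpha=0.1$. Table 1 compares the two rates.

Table 1. Utility per unit of discounted time

| $h$ | $D_h$ | Compliance, $\rho_1$ | Never uploading, $\rho_0$ | Sustainable |
|---|---|---|---|---|
| 1 | 0.50 | 1.619 | 1.800 | No |
| 2 | 0.75 | 1.581 | 1.543 | Yes |

The exact bound (7) is $H\approx1.73$, in agreement with the table. The bound (8) is $H_o\approx0.59$, which admits the unsustainable choice $h=1$. A designer who has fixed $b$ and seeks the smallest sustainable threshold should therefore use (7).

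## V. CONCLUSIONS

For the basic threshold protocol of [1], compliance is optimal exactly when it earns at least as much per unit of discounted time as never uploading. We proved this by counting disjoint blocks of time, and obtained the sustainability and existence conditions of [1] as consequences. The argument relies on all active reputations offering the same benefit and facing the same exclusion. Schemes in which forgiveness depends on the reputation lack this property and would need a further argument.

## APPENDIX A

### PROOF OF LEMMA 1

Fix the initial reputation $\theta$ and any strategy, and let $k=\max\{h-\theta,0\}$. To each period $t$ in which the peer is active, attach the block $\{t\}$ if $x_t=0$ and the block $\{t,t+1,\dots,t+h\}$ if $x_t=1$. The sum of $\delta^s$ over the periods $s$ of this block is $\delta^t(1+D_hx_t)$.

By (1), the reputation rises by at most one per period. The peer is thus inactive before period $k$ and during the $h$ periods after any flag. Hence the blocks are disjoint subsets of $\{k,k+1,\dots\}$, and on every sample path

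$$\sum_{t\ \text{active}}\delta^t(1+D_hx_t)\le\sum_{s\ge k}\delta^s=T(\theta).\tag{11}$$

If the peer refuses all requests while inactive, its reputation rises by exactly one in each inactive period. It is then active in period $k$ and in the period following each block, so the blocks leave no gaps and (11) is an equality.

Let $\rho=\max\{\rho_0,\rho_1\}>0$, and let $p_t$ be the probability that $x_t=1$ given the past and the peer's decisions in period $t$. In an inactive period, $u_t\le0$. In an active period, there are two cases.

- If the peer accepts every active client, then $u_t\le R-C=\rho_1(1+\alpha D_h)$ and $p_t\ge\alpha$.
- Otherwise, $u_t\le R=\rho_0(1+D_h)$ and $p_t=1$.

In both cases, $u_t\le\rho(1+D_hp_t)$. Whether the peer is active in period $t$ is determined by the past, so $p_t$ may be replaced by $x_t$ under the expectation. By (11),

$$\mathbb E\sum_{t\ge0}\delta^tu_t\;\le\;\rho\,\mathbb E\sum_{t\ \text{active}}\delta^t(1+D_hx_t)\;\le\;\rho\,T(\theta).\tag{12}$$

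Under compliance, $u_t=\rho_1(1+D_hp_t)$ in active periods, $u_t=0$ in inactive periods, and (11) is an equality. Both steps of (12) are therefore equalities with $\rho_1$ in place of $\rho$. The same holds for never uploading, with $\rho_0$ in place of $\rho$. ■

### PROOF OF PROPOSITION 1

Since $T(h)>0$, Lemma 1 shows that the protocol is sustainable if and only if $\rho_1\ge\rho_0$. Cross-multiplying gives

$$(1-\alpha)R\,D_h\ge C(1+D_h),\tag{13}$$

which is (5) by (2). It remains to rewrite (5) for $0<\delta<1$.

(a) Solving (5) for $b$ by taking logarithms gives (6).

(b) Dividing (13) by $\lambda b$ gives $GD_h\ge c$, that is, $\delta G(1-\delta^h)\ge(1-\delta)c$. This forces $\delta G>(1-\delta)c$. Under that condition, solving for $h$ gives (7).

(c) We have $\delta(1-\delta^h)=(1-\delta)D_h$ and $1-\delta(1-\alpha')-\alpha'\delta^{h+1}=(1-\delta)(1+\alpha'D_h)$. Equation (9) therefore reduces to

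$$(1-\alpha')(1-\varepsilon)rD_h=c(1+D_h),$$

whose unique solution is $B'=B$. Hence (c) implies (a).

Conversely, suppose that (5) holds, so that (a) and (b) hold. Then $G>0$, and so $(1-\varepsilon)r>c$. The denominator inside the logarithm in (8) equals

$$\delta G+(1-\delta)(1-\alpha)[(1-\varepsilon)r-c],$$

which exceeds $\delta G$. It follows that $H_o$ is defined and $H_o<H\le h$. Together with (a), this gives (c). ■

### PROOF OF PROPOSITION 2

The right-hand side of (5) is nondecreasing in $h$ and nonincreasing in $b$. It is therefore largest at $(h,b)=(L,1)$, which proves (a). As $\delta$ runs over $[0,1)$, the ratio $D_L/(1+D_L)$ increases continuously and strictly from $0$ towards $L/(L+1)$ without reaching it. This proves (b). ■

## REFERENCES

[1] Y. Zhang and M. van der Schaar, "Peer-to-peer multimedia sharing based on social norms," arXiv:1102.1503, 2011.

[2] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, no. 1, pp. 63–80, 1992.

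[3] M. Okuno-Fujiwara and A. Postlewaite, "Social norms and random matching games," *Games and Economic Behavior*, vol. 9, no. 1, pp. 79–109, 1995.

[4] Y. Zhang, J. Park, and M. van der Schaar, "Social norms for online communities," arXiv:1101.0272, 2011.

[5] Y. Zhang and M. van der Schaar, "Reputation-based incentive protocols in crowdsourcing applications," arXiv:1108.2096, 2011.

[6] M. Qazi, "A repeated-game framework for incentives in decentralized infrastructure protocols," arXiv:2608.12576, 2026.

[7] E. J. Green and R. H. Porter, "Noncooperative collusion under imperfect price information," *Econometrica*, vol. 52, no. 1, pp. 87–100, 1984.

[8] R. H. Porter, "Optimal cartel trigger price strategies," *Journal of Economic Theory*, vol. 29, no. 2, pp. 313–338, 1983.

[9] J. C. Gittins, "Bandit processes and dynamic allocation indices," *Journal of the Royal Statistical Society, Series B*, vol. 41, no. 2, pp. 148–177, 1979.

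[10] M. N. Katehakis and A. F. Veinott, Jr., "The multi-armed bandit problem: Decomposition and computation," *Mathematics of Operations Research*, vol. 12, no. 2, pp. 262–268, 1987.
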